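# Competing Against Equilibria Without a Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Online Matrix Game, two players face an arbitrary sequence of $d_1\times d_2$ zero-sum games and want their total payoff to match the value of the summed game. The discrepancy is their Nash Equilibrium (NE) regret. Known algorithms steer both players jointly, and independent no-regret learners provably fail. We determine when joint control is needed. Suppose each player sees only its own actions and payoffs, and has only private randomness. Against every sequence fixed in advance, such players can achieve NE regret $O((d_1d_2\ln T)^{1/3}T^{2/3})$ while playing approximate equilibria of the running average game. Up to the logarithm, no central controller with bandit feedback does better. Sublinear regret remains possible if the adversary reacts to $o(T)$ bits of information about the play, and is impossible otherwise. Finally, sublinear regret against fixed sequences is possible even when the players see independent noisy versions of the payoff, and so have no observation in common.

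## 1 Introduction

We study two players who repeatedly play a zero-sum game whose payoff matrix changes arbitrarily. Neither sees the matrices or the actions of the other, and they cannot exchange messages or share coins. We ask whether they can still earn the value, and find an equilibrium, of the time-averaged game.

Cardoso, Abernethy, Wang and Xu [4] introduced this benchmark, motivated by online linear programming, bandits with knapsacks and the training of generative models. They attained it with joint updates, and proved that two no-regret learners cannot. The benchmark has since been regarded as one for a central controller [18]. For a *fixed* game, however, equilibrium can be learned by completely uncoupled players, who see nothing but their own actions and payoffs [7]. We show that in zero-sum games this survives arbitrary changes in the payoffs.

Section 1.1 defines the problem, Section 1.2 states the results, and Section 1.3 compares them with earlier work.

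### 1.1 Problem Formulation: Uncoupled Online Matrix Games

In round $t\in[T]$, Player 1 chooses $i_t\in[d_1]$ and Player 2 chooses $j_t\in[d_2]$. Player 1 pays $o_t=A_t(i_t,j_t)$ to Player 2, where $A_t\in[-1,1]^{d_1\times d_2}$. Put $N=d_1d_2\ge2$ and
$$S_t=\sum_{t'\le t}A_{t'},\qquad W_t=\sum_{t'\le t}o_{t'},\qquad V(M)=\min_{x\in\Delta_{d_1}}\max_{y\in\Delta_{d_2}}x^\top My,$$
where $\Delta_d$ is the probability simplex. The *NE regret* is
$$\mathcal R_t=|W_t-V(S_t)|.$$

A pair of learning rules is *uncoupled* if $i_t$ is a function of $(\omega_1,o_1,\dots,o_{t-1})$ and $j_t$ is a function of $(\omega_2,o_1,\dots,o_{t-1})$, where the private coins $\omega_1,\omega_2$ are independent. The rules may depend on $d_1,d_2,T$, and the adversary knows them completely.

An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary chooses $A_t$ after seeing the earlier actions. Between them lies the *$\ell$-bit adversary*, which is adaptive but can produce at most $2^\ell$ different sequences once its own coins are fixed. An adversary that receives only $\ell$ bits about the play is of this kind.

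### 1.2 Main Contributions

- First, an adaptive adversary forces linear NE regret on all uncoupled rules. If the players share a secret of entropy $B$, it still forces $\Omega(T/\sqrt{1+B})-\sqrt T$ (Theorem 1).
- Second, and this is our main result, there are uncoupled rules with NE regret $O((N\ln T)^{1/3}T^{2/3})$ against every oblivious adversary. The bound holds with high probability at all times, and also bounds the duality gap of the current strategies in the summed game (Theorem 2). Centralized algorithms cannot improve the regret by more than the logarithmic factor (Proposition 1).
- Third, uncoupled players can achieve sublinear NE regret against $\ell$-bit adversaries if and only if $\ell=o(T)$ (Corollary 1).
- Fourth, sublinear NE regret remains possible against oblivious adversaries when each player sees only a private noisy version of $o_t$ (Theorem 3). We do not claim that the exponent in this last result is optimal.

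These results concern what the players need to observe. Our rules are not individually no-regret, and by [4] they cannot be.

### 1.3 Related Work

NE regret is studied in [4, 5]. With bandit feedback, [4] proves $|\mathbb E[W_T-V(S_T)]|=O((d_1+d_2)T^{5/6}\ln T)$ against adaptive adversaries, for players who share their decisions and randomize jointly. We know of no better published bandit bound, and of no sublinear bound for uncoupled players. Theorem 1 shows that some such coupling is necessary against their adversary.

Later work mostly changes the objective. Zhang, Zhao, Luo and Zhou [18] bound dynamic performance measures in terms of the variation of the games. Meng and Liu [13] note that small NE regret need not mean equilibrium play, which is why we also bound the duality gap. Vyas and Bullins [17] approach the saddle point of the summed game under curvature assumptions that exclude matrix games. Hart and Mas-Colell [10] initiated the study of the limits of uncoupled dynamics in fixed games.

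The closest results outside zero-sum games concern cooperative bandits with collisions. Bubeck, Li, Peres and Sellke [3] separate oblivious from adaptive adversaries there. Gan [9] obtains square-root regret by communicating a private index into a public table. Those objectives are one-sided, and the effect of a collision is built into the model. Here the adversary also decides whether, and how, the players affect each other.

We borrow several ideas:

- The regularized saddle point and its stability come from [4], and exploration in blocks comes from [2].
- Replacing shared randomness by a short index is due to Ahlswede [1] and Newman [14]. Generating correlation through play goes back to Lehrer [12].
- Our argument for fixing a table follows the approach to deterministic extraction of Trevisan and Vadhan [16].
- Impersonation by the adversary, and list decoding as a response, are familiar from arbitrarily varying channels [6, 11].
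- The entropy accounting in Theorem 1 is in the style of Neyman and Okada [15].

## 2 Preliminaries

### 2.1 Notation

The all-ones matrix is $\mathbf 1$. We use
$$\|M\|=\max_{i,j}|M_{ij}|,\qquad \|M\|_{\rm r}=\max_{i,i',j}|M_{ij}-M_{i'j}|,\qquad \|M\|_{\rm c}=\max_{i,j,j'}|M_{ij}-M_{ij'}|.$$
The last two measure the influence of Player 1 and of Player 2. In matrix identities, $O(\cdot)$ refers to $\|\cdot\|$. When time is divided into blocks, $\bar A_b$ is the average of the matrices in block $b$.

We use the inequalities of Hoeffding, Azuma and Pinsker, and that of Freedman [8]. The last says that a sum of martingale differences bounded by $c$, with total conditional variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2cz/3))$.

### 2.2 Values and Duality Gaps

Let
$$\operatorname{gap}_M(x,y)=\max_{y'}x^\top My'-\min_{x'}x'^\top My\ \ge 0.$$
As functions of $M$, the value is $1$-Lipschitz and the gap is $2$-Lipschitz.

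A matrix is *separable* if its entries have the form $f_i+g_j$. Its value is then $\min f+\max g$. Call two matrices $F,D$ *complementary* if at least one has identical rows and at least one has identical columns. Then either one of them is constant, or one depends only on $i$ and the other only on $j$. In both cases
$$V(F+D)=V(F)+V(D),\qquad \operatorname{gap}_{F+D}=\operatorname{gap}_F+\operatorname{gap}_D.\tag{1}$$

### 2.3 Regularized Saddle Points

Let $R_X(x)=\sum_ix_i\ln x_i+\ln d_1$, and define $R_Y$ likewise. For $\eta>0$, the function
$$\mathcal L_M(x,y)=x^\top My+\tfrac1\eta R_X(x)-\tfrac1\eta R_Y(y)$$
has a unique saddle point $(x(M),y(M))$. Denote its value by $\Phi(M)$. The following is a version of the stability estimates in [4].

**Lemma 1.** *For all matrices $M,E$:*

*(a) $|\Phi(M)-V(M)|$ and $\operatorname{gap}_M(x(M),y(M))$ are at most $(\ln N)/\eta$;*

*(b) $\|x(M+E)-x(M)\|_1+\|y(M+E)-y(M)\|_1\le2\eta\|E\|$;*

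*(c) $|\Phi(M+E)-\Phi(M)-x(M)^\top Ey(M)|\le2\eta\|E\|^2$.*

## 3 The Obstacle to Uncoupled Play: An Impossibility Result

An adaptive adversary can impersonate a player. Given any sequence $A_t$, it can run its own copy of Player 2, obtain an action $j_t'$, and present the matrix whose columns all equal column $j_t'$ of $A_t$. Player 1 cannot distinguish this from playing $A_t$ against the real opponent. But NE regret in the new game is the absolute value of Player 1's individual regret. Uncoupled rules that succeed against adaptive adversaries would therefore have to be no-regret, contrary to [4, Theorem 1].

The next theorem makes this obstruction quantitative. It lets both rules use a shared discrete random variable $Z$, independent of their coins and hidden from the adversary.

**Theorem 1.** *Let $d_1,d_2\ge2$, let $T$ be even, and let $Z$ have entropy at most $B$ nats. For every pair of rules there is an adaptive adversary with*
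$$\mathbb E\,\mathcal R_T\ \ge\ \big|\mathbb E[W_T-V(S_T)]\big|\ \ge\ \frac{T}{128\sqrt{1+B}}-\sqrt T.$$

The proof, given in the Appendix, uses two scenarios. Player 2 has influence during the first half of one scenario and none in the other, yet Player 1 sees almost the same thing in both. In the second half only Player 1 has influence, and the payoff it should produce depends on the scenario.

An oblivious adversary can also imitate an opponent, but its imitation cannot *respond* to private coin tosses. Both of our algorithms rest on this difference.

## 4 Uncoupled Online Matrix Games: Bandit Feedback

Both players know the payoff history, so it is natural to use it as shared randomness. There is a difficulty. By presenting constant matrices, the adversary can dictate an initial part of the history. It then knows the resulting "random" choices and can make the players estimate a game that was never played. We must make this fictitious past harmless without knowing when it ends.

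Fix $\delta\in(0,1/2]$ and put
$$\Lambda=\ln(NT/\delta),\qquad \rho=(N\Lambda)^{1/3}T^{2/3}.$$
Assume $T\ge N\Lambda$, since otherwise $\rho>T$ and our bounds are trivial. With $C_0$ a large absolute constant, set
$$n=\lceil(N^2T/\Lambda)^{1/3}\rceil,\quad m=\lceil T/n\rceil,\quad \eta=\sqrt{\Lambda/m},\quad \lambda=C_0\sqrt{m\Lambda},$$
$$k=\lceil NT\log_2(2T+1)\rceil+T,\qquad K=\lceil16k^2/\delta\rceil.$$
Then $N\le n\le T$, $mn\le2T$, and
$$Nm\le2\rho,\qquad n\le n\lambda\le 2C_0\rho,\qquad N\Lambda\le\rho.\tag{2}$$

We use $m$ blocks of $n$ rounds, padding with zero matrices. The players round each payoff to the nearest multiple of $1/T$. This changes regret and gaps by at most $1$, so we assume that all entries lie on this grid. A *history* is a list of $mn$ grid values.

### 4.1 Estimates Indexed by Secret Names

Player 1 privately draws a uniform *name* $r^*\in[K]$, and Player 2 draws $s^*\in[K]$. Identify the action sets with $\mathbb Z_{d_1}$ and $\mathbb Z_{d_2}$. A *card* for a block consists of:

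- distinct *probe rounds* $t(p,p')$ in the block, one for each $(p,p')\in\mathbb Z_{d_1}\times\mathbb Z_{d_2}$;
- shifts $\alpha(r)\in\mathbb Z_{d_1}$ and $\beta(s)\in\mathbb Z_{d_2}$ for all names $r,s\in[K]$.

A *table* $h$ assigns a card to every history prefix of length $0,n,\dots,(m-1)n$. The table is a fixed part of the rules, and the adversary knows it.

In round $t(p,p')$ the players play $p+\alpha(r^*)$ and $p'+\beta(s^*)$. For every pair of names, both compute
$$\hat A_b^{r,s}(i,j)=o_{t(i-\alpha(r),\,j-\beta(s))},\qquad \hat S_b^{r,s}=\sum_{c\le b}\hat A_c^{r,s}.$$

Let $\Pi^{r,s}$ be the operator that replaces each row by the average row if $r\ne r^*$, and each column by the average column if $s\ne s^*$. Suppose the card is uniformly random. Given the shifts, each probe round is uniform in the block, so $\hat A_b^{r,s}(i,j)$ has mean $\bar A_b(i+\alpha(r^*)-\alpha(r),\,j+\beta(s^*)-\beta(s))$. Hence
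$$\mathbb E\,\hat A_b^{r,s}=\Pi^{r,s}\bar A_b.\tag{3}$$
Under random cards, then, a false name appears to have no influence.

### 4.2 Uncoupled Regularized Follow-the-Leader

The players follow the names that most recently showed influence. A player whose name is not being followed plays uniformly at random.

> **Algorithm 1: Uncoupled-RFTL** (for Player 1; Player 2 is symmetric)
>
> Draw $r^*$. Set the current names $r=s=1$ and the marks $a_1=a_2=0$. For $b=1,\dots,m$:
>
> 1. Read the card $h(o_1,\dots,o_{(b-1)n})$. Put $x_b=x(\hat S^{r,s}_{b-1})$ and $y_b=y(\hat S^{r,s}_{b-1})$.
> 2. Let $\tilde x_b=x_b$ if $r=r^*$, and let $\tilde x_b$ be uniform otherwise.
> 3. Play the probe rounds as above. In each other round, draw afresh from $\tilde x_b$.
> 4. *Row alarm.* If $\|\hat S_b^{r',s'}-\hat S_{a_1}^{r',s'}\|_{\rm r}>2\lambda$ for some $(r',s')$, take the first such pair and set $r\leftarrow r'$, $a_1\leftarrow b$.
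> 5. *Column alarm.* If $\|\hat S_b^{r',s'}-\hat S_{a_2}^{r',s'}\|_{\rm c}>2\lambda$ for some $(r',s')$, take the first such pair and set $s\leftarrow s'$, $a_2\leftarrow b$.

The current names and marks depend only on the payoffs, so the players always agree on them.

**Theorem 2.** *There are an absolute constant $C$ and, for each $d_1,d_2,T,\delta$, a table $h$ with the following property. For every fixed sequence $A_1,\dots,A_T$, with probability at least $1-\delta$ over the private coins,*
$$\mathcal R_t\le C\rho\qquad\text{and}\qquad\operatorname{gap}_{S_t}(\tilde x_b,\tilde y_b)\le C\rho\qquad\text{for all }t\le T,\tag{4}$$
*where $b$ is the block containing $t$.*

Thus, outside at most $2\rho$ probe rounds, play in round $t$ is a $C\rho/t$-equilibrium of the average game $S_t/t$. The table can be chosen so that the rules take time polynomial in $N,T,1/\delta$, apart from solving one regularized game per block.

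We outline the proof here and complete it in the Appendix. Choose the cards of the table independently and uniformly. A table and a history determine all the estimates. Call a row name $r$ *loud* along a history if $\|\hat S_b^{r,s}\|_{\rm r}>\lambda$ for some $b,s$, and define loud column names symmetrically. A history is *regular* if fewer than $k$ names of each kind are loud.

**Lemma 2.** *With probability at least $1-2\cdot2^{-T}$ over the table, every history is regular.*

So even an adversary that dictates the history is unlikely to make a true name loud.

To find one table that works for all sequences, we bound the $k$-th moment of its failure probability. This means running the algorithm $k$ times with the same table, which leads to the following experiment.

Fix a sequence of matrices, a set $\mathcal H$ of fewer than $k$ histories, and cards for their prefixes that make these histories regular. Draw all other cards independently and uniformly, and run the algorithm. Let $\tau$ be the first $b\ge0$ for which $(o_1,\dots,o_{bn})$ is not a prefix of a member of $\mathcal H$, with $\tau=m$ if there is none. Blocks after $\tau$ receive fresh random cards.

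The next lemma says that almost nothing real happens up to block $\tau$.

**Lemma 3.** *In this experiment, with probability at least $1-\delta/4$:*

*(a) $\|S_t-W_t\mathbf 1\|=O(\rho)$ for all $t\le\tau n$;*

*(b) $\|\hat S_\tau^{r^*,s}\|_{\rm r}\le\lambda+2$ and $\|\hat S_\tau^{r,s^*}\|_{\rm c}\le\lambda+2$ for all $r,s$.*

For $b\ge\tau$, put $D_b=\sum_{c=\tau+1}^b\bar A_c$.

**Lemma 4.** *Outside an event of probability $\delta/4$, conclusion (b) of Lemma 3 implies that for every $b>\tau$,*
$$|W_{bn}-W_{\tau n}-nV(D_b)|=O(\rho),\qquad n\operatorname{gap}_{D_{b-1}}(\tilde x_b,\tilde y_b)=O(\rho).$$

This is the central step. The current estimate is close to $F+D_b$, where the fictitious part $F=\hat S_\tau^{r,s}$ may be large. If a player's current name is true, that player has little influence in $F$. If it is false, the player has little influence in $D_b$, because otherwise an alarm would have corrected the name. So $F$ and $D_b$ are nearly complementary, and by (1) the fictitious part cancels from differences of values.

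### 4.3 Optimality and Partly Reactive Adversaries

A two-point argument shows that a coordinator could save at most a logarithmic factor.

**Proposition 1.** *Let $T$ be even. Every algorithm that chooses both actions and observes $o_t$ has worst-case expected NE regret at least $\frac1{16}N^{1/3}T^{2/3}-N-\sqrt T$ over fixed sequences.*

Because $\rho$ depends only logarithmically on $1/\delta$, we can also say how much reactivity uncoupled players tolerate.

**Corollary 1.** *For $T\ge2$, there are uncoupled rules with*
$$\mathbb E\,\mathcal R_T=O\big((N(\ell+\ln NT))^{1/3}T^{2/3}\big)$$
*against every $\ell$-bit adversary. If $d_1,d_2\ge2$ and $\ell\le T$ is even, every uncoupled pair has $\mathbb E\,\mathcal R_T\ge\ell/128-\sqrt\ell$ against some $\ell$-bit adversary. For fixed $d_1,d_2\ge2$, sublinear NE regret is therefore achievable exactly when $\ell=o(T)$.*

## 5 Uncoupled Online Matrix Games: Private Noisy Feedback

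Algorithm 1 needs both players to see exactly the same payoffs. Suppose now that Player 1 sees only $u_t\in[-1,1]$ and Player 2 sees only $v_t\in[-1,1]$. Each has conditional mean $o_t$ given the past and the current coins and actions. The two noises may be independent.

**Theorem 3.** *There are rules, using only private coins and private observations, such that $\mathbb E\,\mathcal R_T=O(T^{17/18}\ln^2T)$ for every fixed sequence. The constant depends only on $d_1,d_2$.*

While the block averages are nearly separable, each player can optimize alone. When they are not, each player can hear the other, along with impostors planted by the adversary. The real opponent is then identified as the one that repeats the listener's secret name.

### 5.1 Sending Messages Through the Game

By duplicating actions, assume $d_1=d_2=d$. In this section constants may depend on $d$, and $T$ is large. Let $q$ be the largest integer with $q^9\ln^2q\le T$, and reset
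$$m=q^5,\quad n=\lfloor T/m\rfloor,\quad K=q^9,\quad L=8d^2q^3,\quad\eta=\sqrt q/m,\quad\kappa=C_1/q,$$
where $C_1$ is a large constant. The fewer than $m$ leftover rounds are played arbitrarily. Within a block, we index rounds by $t\in[n]$. A *message* is a pair $\mu\in\{0,\dots,K\}^2$.

**Lemma 5.** *There are words $w_\mu\in[q]^n$ whose level sets $I_{\mu,j}=\{t:w_\mu(t)=j\}$ satisfy:*

*(a) $|I_{\mu,j}|\le2n/q$, and $|I_{\mu,j}\cap I_{\mu',j'}|\le2n/q^2$ whenever $\mu\ne\mu'$;*

*(b) for every $a\in[-1,1]^n$, fewer than $8q^3$ messages $\mu$ have some $j$ with*
$$\Big|\frac qn\sum_{t\in I_{\mu,j}}a_t-\frac1n\sum_ta_t\Big|>\frac1q.$$

Call $\mu$ *atypical* in a block if it is such an exception for one of the $d^2$ sequences of entries in that block, and *typical* otherwise. Each block has at most $L$ atypical messages, and they do not depend on the play.

### 5.2 Follow-the-Leader with an Echo

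Let $\operatorname{sep}(M)$ be the distance in $\|\cdot\|$ from $M$ to the separable matrices.

> **Algorithm 2: Echo-RFTL** (for Player 1; Player 2 is symmetric)
>
> Draw $r^*\in[K]$ uniformly. For $b=1,\dots,m$:
>
> 1. Draw $(c,l)$ uniformly from $[m]\times[L+2]$. If $c<b$ and the list made in block $c$ has an $l$-th message, let $g$ be its first coordinate. Otherwise let $g=0$.
> 2. Put $x_b=x(\sum_{c<b}\hat A_c^\mu)$, where $\mu=(s,0)$ if a name $s$ has been accepted, and $\mu=(0,r^*)$ otherwise.
> 3. In round $t$, draw a fresh uniform $\xi_t\in[q]$. Play the first of $\xi_t$, $w_{(r^*,0)}(t)$, $w_{(r^*,g)}(t)$ that lies in $[d]$. If none does, draw afresh from $x_b$. We say that $(r^*,0)$ and $(r^*,g)$ are *sent*.
> 4. For each message $\mu$, compute $\hat A_b^\mu(i,j)=\frac{q^2}{n}\sum_{t\in I_{\mu,j}}u_t\,1[\xi_t=i]$. List the messages with $\operatorname{sep}(\hat A_b^\mu)>\kappa$.
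> 5. If no name has been accepted and some $(s,r^*)$ is listed, accept the first such $s$.

The following two lemmas also hold with the players exchanged.

**Lemma 6.** *With probability $1-O(1/q)$, every message with a coordinate $r^*$ or $s^*$ is typical in every block, and for every block $b$ and typical $\mu$:*

*(a) if Player 2 sends $\mu$ in block $b$, then $\|\hat A_b^\mu-\bar A_b\|\le\kappa$;*

*(b) otherwise, $|\hat A_b^\mu(i,j)-(\bar A_by_b)_i|\le\kappa$ for all $i,j$.*

Call block $b$ *interactive* if $\operatorname{sep}(\bar A_b)>2\kappa$, and put $U=\lceil q^4\ln q\rceil$.

**Lemma 7.** *With probability $1-O(1/q)$, Player 1 accepts no name other than $s^*$, and has accepted $s^*$ by the end of the $U$-th interactive block, if there is one.*

After accepting, Player 1 can estimate the whole summed game from its stored observations. Before accepting, the game is nearly separable and its own part suffices. In both cases $x_b$ is close to the full-information choice, which yields Theorem 3.

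## 6 Conclusion

Whether players need a coordinator to compete with the equilibrium of an evolving zero-sum game depends on how much the environment reacts to them. If it does not react, uncoupled players attain the centralized bandit rate up to a logarithm, however much the payoffs change. If it reacts at a positive bit rate, they incur linear regret. The optimal exponent under private noise remains open. Our bounds place it between $2/3$ and $17/18$.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

Part (a) follows from $0\le R_X\le\ln d_1$, $0\le R_Y\le\ln d_2$ and the saddle point inequalities.

Let $(x,y)$ and $(x',y')$ be the saddle points for $M$ and $M+E$. Put $a=\|x-x'\|_1$ and $b=\|y-y'\|_1$. Negative entropy is $1$-strongly convex for $\|\cdot\|_1$, so each of
$$\mathcal L_M(x',y)-\mathcal L_M(x,y'),\qquad\mathcal L_{M+E}(x,y')-\mathcal L_{M+E}(x',y)$$
is at least $(a^2+b^2)/(2\eta)$. Adding them gives
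$$\frac{(a+b)^2}{2\eta}\le x^\top Ey'-x'^\top Ey\le\|E\|(a+b),$$
which is (b). For (c),
$$\Phi(M+E)\le\mathcal L_M(x,y')+x^\top Ey'\le\Phi(M)+x^\top Ey+b\|E\|.$$
Now apply (b). The lower bound is symmetric. ∎

### Proof of Theorem 1

By duplicating rows and columns, it suffices to treat actions $i,j\in\{-1,1\}$. Put $n=T/2$ and $\varepsilon=1/(8\sqrt{1+B})$. Let $H_t$ record the actions and matrices of the first $t$ rounds.

For $t\le n$, let $A_t(i,j)=i\,\sigma_t(j)$, with fresh random signs $\sigma_t(j)$ chosen as follows.

- In scenario 0, $\sigma_t(1)=\sigma_t(-1)$ is a fair sign.
- In scenario 1, $\sigma_t(j)$ has mean $\varepsilon(j-\mu_t)$, where $\mu_t=\mathbb E_1[j_t\mid H_{t-1}]$.

For $t>n$, both scenarios use $A_t(i,j)=\theta i$, where $\theta\in\{-\varepsilon,\varepsilon\}$ is drawn once, uniformly and independently.

*Values.* A matrix with entries $i\,w(j)$ has value $-\operatorname{dist}(0,[\min w,\max w])$. In scenario 0, Jensen's inequality gives $\mathbb E_0V(S_T)\le-n\varepsilon$.

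In scenario 1, let $\bar\mu\in[-1,1]$ be the average of the $\mu_t$. Replacing each $\sigma_t(j)$ by its conditional mean changes $S_T$ by at most $\sqrt{2n}$ in expected norm, and gives $w(j)=n\varepsilon(j-\bar\mu)+n\theta$. The resulting interval contains $0$ for one sign of $\theta$, and is within $n\varepsilon$ of $0$ for the other. Hence $\mathbb E_1V(S_T)\ge-n\varepsilon/2-\sqrt T$.

*Payoffs.* In scenario 1, put $\Delta_t=\mathbb E_1[j_t\mid Z,H_{t-1}]-\mu_t$. Pinsker's inequality and the chain rule for mutual information give
$$\sum_{t\le n}\mathbb E_1\Delta_t^2\le2\sum_{t\le n}I(Z;j_t\mid H_{t-1})\le2B.$$
Given $Z$, the likelihood of a record $H_{t-1}$ is a function of $\omega_1$ times a function of $\omega_2$. So $\omega_1$ and $\omega_2$ are independent given $(Z,H_{t-1})$, and
$$\mathbb E_1[o_t\mid Z,\omega_1,H_{t-1}]=\varepsilon i_t\Delta_t.$$
In scenario 0, $o_t$ is a fresh fair sign. The expected first-half payoffs therefore differ by at most $\varepsilon\sqrt{2nB}\le\sqrt T/8$.

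A sign with mean $z$ has divergence at most $z^2$ from a fair sign. By the chain rule and Jensen's inequality, the two laws of $(Z,\omega_1,o_1,\dots,o_n,\theta)$ have divergence at most $2\varepsilon^2B$. Their total variation distance is thus at most $1/8$. The second-half payoff is a function of this tuple, bounded by $n\varepsilon$ in absolute value. Its expectations differ by at most $n\varepsilon/4$.

For $X=W_T-V(S_T)$ we conclude that
$$\mathbb E_0X-\mathbb E_1X\ge n\varepsilon/4-\tfrac98\sqrt T.$$
In one of the scenarios, $|\mathbb EX|$ is at least half of this. ∎

### Proof of Lemma 2

Fix a history. Its $m$ cards are independent and uniform. Condition on their probe rounds and column shifts.

For fixed $r,s,i,i',j$, the differences $\hat A_b^{r,s}(i,j)-\hat A_b^{r,s}(i',j)$ are independent across blocks and lie in $[-2,2]$. They have mean zero, because $\alpha(r)$ is a uniform cyclic shift. By Hoeffding's inequality, $r$ is loud with probability at most
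$$2KmN^2e^{-\lambda^2/(8m)}\le\frac1{2K}.$$
The last step holds for large $C_0$, since $K$, $m$ and $N$ are bounded by a fixed power of $NT/\delta$.

Different row names use independent shifts. So $k$ of them are loud with probability at most $K^k(2K)^{-k}=2^{-k}$. The same holds for column names. A union bound over the at most $(2T+1)^{NT}\le2^{k-T}$ histories finishes the proof. ∎

### Proof of Lemma 3

With probability at least $1-2k^2/K\ge1-\delta/8$, neither true name equals $1$ or is loud along any member of $\mathcal H$. Condition on such names.

If $\tau=0$ there is nothing to prove. Otherwise the first $\tau-1$ blocks agree with a member of $\mathcal H$. One further block changes either seminorm by at most $2$, which proves (b).

An alarm selects only loud names. Therefore, as long as the run agrees with a fixed $H\in\mathcal H$, both current names are false, and both players draw uniformly in every non-probe round.

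Consider the rounds that are not probes under the cards of $H$ and in which $A_t$ is not a constant matrix. In each of them, a run that has agreed with $H$ so far departs from it with probability at least $1/N$. Put $J=\lceil N\ln(8k/\delta)\rceil=O(N\Lambda)$. The probability that the run agrees with some $H\in\mathcal H$ through $J$ such rounds is at most $ke^{-J/N}\le\delta/8$.

Outside this event, at most $J+Nm+n$ of the first $\tau n$ matrices are nonconstant. Every constant matrix equals $o_t\mathbf 1$. Part (a) now follows from (2). ∎

### Proof of Lemma 4

Write $(r_b,s_b)$ for the current names during block $b$, and $\bar o_b$ for its average payoff.

*Step 1: concentration.* Condition on the names and on everything read or played before block $b$. This determines whether $b>\tau$. If it is, the card of block $b$ has been neither fixed nor read, so it is uniform and (3) applies.

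Uniform play averages the corresponding rows or columns, so
$$\tilde x_b^\top\bar A_b\tilde y_b=x_b^\top(\Pi^{r_b,s_b}\bar A_b)y_b.$$
The probes alter only $N$ rounds. Thus $\bar o_b-x_b^\top\hat A_b^{r_b,s_b}y_b$ has conditional mean at most $2N/n$ in absolute value.

Apply Azuma's inequality to the centered increments multiplied by $1[b>\tau]$, which are bounded by $4$. For large $C_0$, a union bound shows that with probability at least $1-\delta/4$, for all $r,s$ and $\tau\le a\le b\le m$,
$$\big\|\hat S_b^{r,s}-\hat S_a^{r,s}-\Pi^{r,s}(D_b-D_a)\big\|\le\lambda,\tag{5}$$
$$\Big|\sum_{c=\tau+1}^b\big(\bar o_c-x_c^\top\hat A_c^{r_c,s_c}y_c\big)\Big|\le\lambda+\frac{2Nm}n.\tag{6}$$
The rest of the proof is deterministic.

*Step 2: alarms.* If $r\ne r^*$ and $a\ge\tau$, then (5) gives $\|\hat S_b^{r,s}-\hat S_a^{r,s}\|_{\rm r}\le2\lambda$. Hence, among the row alarms in blocks after $\tau$, all but the first select $r^*$. The same holds for columns. The blocks after $\tau$ therefore split into at most five intervals on which the current names are constant.

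Suppose $b>\tau$ and $r_b\ne r^*$. Then at most one row alarm occurred in blocks $\tau+1,\dots,b-1$. At the end of every block, $\hat S^{r^*,s^*}$ is within $2\lambda$ in $\|\cdot\|_{\rm r}$ of its value at the updated mark $a_1$. Starting from block $\tau$, it can thus move by at most:

- $4\lambda$ before the block of that alarm;
- $2$ in that block;
- $2\lambda$ from then through block $b-1$;
- $2$ in block $b$.

Together with (5), this gives
$$r_b\ne r^*\ \Longrightarrow\ \|D_c\|_{\rm r}\le8\lambda+4\quad\text{for }c\in\{b-1,b\}.\tag{7}$$
The corresponding statement holds for columns.

*Step 3: the fictitious part cancels.* Fix $b>\tau$ and $c\in\{b-1,b\}$. Write $(r,s)=(r_b,s_b)$, $\Pi=\Pi^{r,s}$ and $F=\hat S_\tau^{r,s}$. Let $\Pi'$ average the rows if $r=r^*$ and the columns if $s=s^*$.

Averaging the rows of $M$ moves it by at most $\|M\|_{\rm r}$, and likewise for columns. So (7) gives $\Pi D_c=D_c+O(\lambda)$, and Lemma 3(b) gives $\Pi'F=F+O(\lambda)$. By (5),
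$$\hat S_c^{r,s}=\Pi'F+\Pi D_c+O(\lambda).\tag{8}$$
The matrices $\Pi'F$ and $\Pi D_c$ are complementary. By (1),
$$V(\hat S_c^{r,s})=V(\Pi'F)+V(D_c)+O(\lambda).\tag{9}$$

*Step 4: payoffs.* Suppose the current names equal $(r,s)$ on blocks $a+1,\dots,b$, with $a\ge\tau$. Lemma 1(c), then Lemma 1(a) and (9), give
$$\sum_{c=a+1}^bx_c^\top\hat A_c^{r,s}y_c=\Phi(\hat S_b^{r,s})-\Phi(\hat S_a^{r,s})+O(\eta m)=V(D_b)-V(D_a)+O(\lambda).$$
Here we used $\eta m+(\ln N)/\eta=O(\lambda)$. Sum over the at most five intervals, use (6) and $D_\tau=0$, and multiply by $n$. By (2), this proves the first claim.

*Step 5: strategies.* Changing the strategy of a player whose actions have been averaged out does not change the gap. By (1), (8) and Lemma 1(a),
$$\operatorname{gap}_{\Pi D_{b-1}}(\tilde x_b,\tilde y_b)=\operatorname{gap}_{\Pi D_{b-1}}(x_b,y_b)\le\operatorname{gap}_{\Pi'F+\Pi D_{b-1}}(x_b,y_b)=O(\lambda).$$
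Since $\Pi D_{b-1}=D_{b-1}+O(\lambda)$, the second claim follows. ∎

### Proof of Theorem 2

We first check that Lemmas 3 and 4 imply (4) in the experiment of Section 4.2. For $t\le\tau n$, this follows from Lemma 3(a). For $t$ in a block $b>\tau$, we have $W_t=W_{bn}+O(n)$ and
$$S_t=W_{\tau n}\mathbf 1+nD_c+O(\rho)\qquad\text{for }c\in\{b-1,b\},$$
so it follows from Lemma 4. Thus (4) fails in the experiment with probability at most $\delta/2$.

Now fix a sequence on the grid. Call a run *bad* if its history is regular and (4) fails. Let $p(h)$ be the probability of a bad run with table $h$.

Draw a random table and perform $k$ runs, one after another, with independent private coins. Condition on the coins and cards used by some number of initial runs, all of them bad. Their histories are regular, and the unread cards are still independent and uniform. The next run is therefore an instance of the experiment. It follows that
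$$\mathbb E_h\,p(h)^k\le(\delta/2)^k,\qquad\text{and so}\qquad\mathbb P_h\big(p(h)>\delta\big)\le2^{-k}.$$
There are at most $2^{k-T}$ sequences on the grid. With Lemma 2, we find that with probability at least $1-3\cdot2^{-T}>0$, all histories are regular and $p(h)\le\delta$ for all sequences. Fix such a table.

For the running time, note that the moment bound reads at most $km$ cards, and Lemma 2 reads $m$ cards per history. So $km$-wise independent cards suffice. A uniform card can be encoded by polynomially many independent uniform digits with prime bases at most $n$. For a digit with base $p$, evaluate a random polynomial of degree less than $km$ at the history prefix, over a field of characteristic $p$ large enough to encode all prefixes, and take one coordinate. The resulting table has a polynomial-size description and can be evaluated in polynomial time. ∎

### Proof of Proposition 1

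Assume $d_1\ge2$, exchanging the players if necessary. Let $n=T/2$, and suppose the expected regret is at most $R$ on every fixed sequence.

In the first $n$ rounds, let row 1 be zero and let all other entries be independent fair bits. If zero matrices follow, the value is $0$. Hence the expected number of first-half plays outside row 1 is at most $2R$. Some entry $(i,j)$ with $i\ne1$ is therefore played at most $4R/N$ times in expectation.

Now let the last $n$ matrices equal $-1$ on the rest of row $i$, $+1$ on the rest of column $j$, and $0$ elsewhere. Then $(i,j)$ is a saddle point of $S_T$, and $V(S_T)$ is the sum of its $n$ bits.

Put $Q=R+N+\sqrt n$ and $\varepsilon=\frac18\sqrt{N/Q}$. Compare the above with the model in which those $n$ bits have mean $\frac12+\varepsilon$. The divergence between the laws of the observations is at most $(4R/N)\cdot4\varepsilon^2\le\frac14$, so their total variation distance is at most $\frac12$. Therefore
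$$\frac{n\varepsilon}2\le\mathbb E_0\Big|W_T-\frac n2\Big|+\mathbb E_1\Big|W_T-\frac n2-n\varepsilon\Big|\le2R+\sqrt n\le2Q.$$
This gives $Q\ge N^{1/3}T^{2/3}/16$. ∎

### Proof of Corollary 1

Use Theorem 2 with $\delta=2^{-\ell}/T$, and fix the adversary's coins. With probability at least $1-1/T$, the private coins satisfy (4) on each of the adversary's at most $2^\ell$ sequences. The actual run coincides with the run on the sequence that is produced. This proves the upper bound.

For the lower bound, apply Theorem 1 with $B=0$ to the first $\ell$ rounds, and use zero matrices afterwards. That adversary uses only the two signs played in each of the first $\ell/2$ rounds, so it is an $\ell$-bit adversary. ∎

### Proof of Lemma 5

Choose all symbols independently and uniformly. Since $n\ge q^4$, part (a) holds with probability $1-o(1)$ by Chernoff and union bounds.

Put $J=8q^3$. If (b) fails, there are $J$ distinct messages $\mu_l$, symbols $j_l$ and signs $\sigma_l$ such that
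$$X_t=\sum_{l\le J}\sigma_l\big(q\,1[w_{\mu_l}(t)=j_l]-1\big)$$
satisfies $\sum_t|X_t|\ge\sum_ta_tX_t>nJ/q$.

Fix the messages, symbols and signs. The summands are independent and centered, with absolute value and variance at most $q$. For $\theta=1/(2q^2)$, the bound $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\theta|X_t|}\le2e^{\theta^2qJ}=2e^2.$$
Since $\theta J/q=4$, Markov's inequality gives $\mathbb P(\sum_t|X_t|>nJ/q)\le(2e^{-2})^n\le e^{-n}$. There are only $e^{O(q^3\ln q)}$ choices of messages, symbols and signs. So (b) also holds with probability $1-o(1)$. ∎

### Proof of Lemma 6

Atypical messages have at most $2mL$ coordinates in total. The assertion about the names therefore fails with probability at most $4mL/K=O(1/q)$.

Condition on everything up to step 2 of block $b$. In round $t$, Player 2's action has a fixed distribution $p_t$ and is independent of $\xi_t$. The conditional means of the terms of $\hat A_b^\mu(i,j)$ sum to
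$$\frac qn\sum_{t\in I_{\mu,j}}(A_tp_t)_i.\tag{10}$$
The centered terms are bounded by $2q^2/n$, and so is their total conditional variance. By Freedman's inequality, the estimate differs from (10) by more than $1/q$ with probability at most $2e^{-n/(6q^4)}=e^{-\Omega(\ln^2q)}$. This allows a union bound over the polynomially many blocks, messages and entries.

By Lemma 5(a), at most $4dn/q^2$ rounds of $I_{\mu,j}$ carry a symbol in $[d]$ in a word, other than $w_\mu$, that Player 2 sends. In each remaining round of $I_{\mu,j}$, except with probability $d/q$, Player 2 plays $j$ if it sends $\mu$ and draws from $y_b$ otherwise.

Replacing $p_t$ in (10) by the point mass on $j$, or by $y_b$, respectively, therefore changes (10) by $O(d/q)$. If $\mu$ is typical, replacing the resulting sum by the block average costs a further $1/q$. Both claims follow for large $C_1$. ∎

### Proof of Lemma 7

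Suppose the conclusions of Lemma 6 hold for both players. A typical message that the opponent did not send has an estimate within $\kappa$ of a separable matrix, so it is not listed. Each list thus has at most $L+2$ entries. A listed message $(s,r^*)$ is typical, so it was sent by Player 2, and $s=s^*$. Conversely, every message sent in an interactive block is listed by the opponent.

The interactive blocks are fixed by the sequence. Consider the $u$-th one, and condition on a past in which the conclusions of Lemma 6 have held so far. The message $(r^*,0)$ appears in at least $u-1$ of Player 2's lists. In step 1, Player 2 therefore chooses $r^*$ with probability at least $(u-1)/(m(L+2))$. It then sends $(s^*,r^*)$, and Player 1 accepts unless Lemma 6 fails in this block.

Hence the probability that Lemma 6 holds throughout, but Player 1 has not accepted after $U$ interactive blocks, is at most
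$$\exp\Big(-\frac{U(U-1)}{2m(L+2)}\Big)=e^{-\Omega(\ln^2q)}.$$
∎

### Proof of Theorem 3

Put $\bar S_b=\sum_{c\le b}\bar A_c$ and $\Gamma=3\kappa m+U=O(m\ln q/q)$. Assume the conclusions of Lemmas 6 and 7 for both players. We claim that for every $b$,
$$\|x_b-x(\bar S_{b-1})\|_1\le4\eta\Gamma.\tag{11}$$

If Player 1 has accepted, it uses the message $(s^*,0)$, which is sent in every block. Its estimate is within $\kappa m$ of $\bar S_{b-1}$, and Lemma 1(b) gives (11).

Otherwise fewer than $U$ earlier blocks are interactive, so $\sum_{c<b}\operatorname{sep}(\bar A_c)\le2\kappa m+U$. Let $f_c(i)+g_c(j)$ be a nearest separable matrix to $\bar A_c$. The message $(0,r^*)$ is never sent. By Lemma 6(b), the matrix $\bar S_{b-1}$ and Player 1's estimate are within $\Gamma$ of
$$\sum_{c<b}f_c(i)+\sum_{c<b}g_c(j)\qquad\text{and}\qquad\sum_{c<b}f_c(i)+\sum_{c<b}g_c^\top y_c,$$
respectively. For a separable matrix the regularized game splits into two independent problems, so these two matrices have the same $x(\cdot)$. Lemma 1(b) again gives (11). The same bound holds for $y_b$.

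By (11) and Lemma 1(a) and (c),
$$\Big|\sum_{b\le m}x_b^\top\bar A_by_b-V(\bar S_m)\Big|\le8\eta\Gamma m+2\eta m+\frac{2\ln N}\eta=O\Big(\frac{m\ln q}{\sqrt q}\Big).$$
Multiply by $n$. The rounds not drawn from $(x_b,y_b)$, the leftover rounds and the failure event together add $O(T/q)$ to the expected regret. Sampling the actions adds a martingale term of expected size $O(\sqrt T)$. Since $q=\Theta((T/\ln^2T)^{1/9})$,
$$\mathbb E\,\mathcal R_T=O\big(T\ln q/\sqrt q\big)=O\big(T^{17/18}\ln^2T\big).$$
∎
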